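# Randomly Initialized Gradient Descent Solves Multichannel Sparse Blind Deconvolution from Nearly Quadratically Many Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multichannel sparse blind deconvolution (MCS-BD), an invertible kernel $a\in\mathbb R^n$ must be recovered from its circular convolutions with $p$ unknown Bernoulli–Gaussian signals. Qu, Li and Zhu proved that Riemannian gradient descent (RGD) on a preconditioned Huber loss, followed by rounding, succeeds with probability $1/2$. They use $\widetilde O(\kappa^8n^5)$ channels and $\widetilde O(n^4)$ iterations, where $\kappa$ is the condition number. Shi and Chi obtained $\widetilde O(\kappa^8n^{4.5})$ channels for a related loss.

We prove that the same method, with a constant smoothing parameter, needs only $\widetilde O(n^2)$ channels and $\widetilde O(n)$ iterations. The bounds do not depend on $\kappa$, allow any density bounded away from one, and hold with probability $1-o(1)$ from a single random start. With $\widetilde O(n^{2.5})$ channels, they hold for every smaller smoothing parameter and for the $\ell^1$-loss, which needs no rounding. The proof follows the trajectory and uses an antipodal concentration argument to show that the sampling error along it is spread over all coordinates.

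## 1 Introduction

Suppose we observe

$$y_l=a\circledast x_l\in\mathbb R^n,\qquad l=1,\dots,p,$$

where neither the kernel $a$ nor the sparse inputs $x_l$ are known. This model arises in calcium imaging, super-resolution microscopy and seismic imaging. In experiments it is solved well by plain gradient descent from a random point, but the available guarantees for that method require very large $p$.

**Prior arts on MCS-BD.** Wang and Chi [WC16] analyzed a linear program for kernels close to a spike and densities $\theta=O(n^{-1/2})$. Li and Bresler [LB18] handled all invertible kernels by perturbed gradient descent on an $\ell^4$-loss, using about $n^9$ channels. Qu, Li and Zhu [QLZ19] and Shi and Chi [SC21] removed the perturbation and lowered the exponent to $5$ and $4.5$. The latter is the best bound we know for such methods. The recent work [WG+26] concerns a different model, in which the inputs share one support.

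Both [QLZ19] and [SC21] control the gradient uniformly on regions covering a constant fraction of the sphere. Both suggest following the iterates instead. In addition, [QLZ19] leaves open the analysis of the preconditioned $\ell^1$-loss, which appeared to give exact recovery without rounding.

**Table 1.** Guarantees for unperturbed RGD at constant density, with logarithms omitted.

| | [QLZ19] | [SC21] | This paper | This paper |
|---|---|---|---|---|
| Loss | Huber, $\mu\asymp n^{-1/2}$ | $\log\cosh$ | Huber, $\mu\asymp1$ | Huber with any $\mu\le1$, or $\ell^1$ |
| Density | $\theta<1/3$ | $\theta<1/3$ | $\theta<1$ | $\theta<1$ |
| Channels | $\kappa^8n^5$ | $\kappa^8n^{4.5}$ | $n^2$ | $n^{2.5}$ |
| Iterations | $n^4$ | $n^{4.5}$ | $n$ | $n$ |
| Success per start | $1/2$ | constant | $1-o(1)$ | $1-o(1)$ |
| Recovery | exact | approximate | exact | exact |

**Contributions of this paper.** We carry out a trajectory analysis and settle the $\ell^1$ question.

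> From one random start, vanilla RGD followed by a subgradient method recovers any invertible kernel exactly from $\widetilde O(n^2)$ channels.

The proof has two new ingredients. The first is a second-moment estimate that lets each channel count as about $n$ samples, although its shifts are dependent. The second turns a Euclidean bound on the gradient error into an entrywise bound along the trajectory, using only the oddness of the iteration.

**Organization.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses related work. Notation and proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Assumptions and Intrinsic Properties

**Assumptions.** Let $C_v$ denote the circulant matrix with first column $v$.

1. *Invertible kernel.* The matrix $C_a$ is invertible.
2. *Random sparse signals.* The entries of $x_1,\dots,x_p$ are independent copies of $bz/\sqrt\theta$, where $b\sim\mathrm{Bernoulli}(\theta)$ and $z\sim\mathcal N(0,1)$ are independent.

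The factor $\theta^{-1/2}$ gives unit variance and can be absorbed into $a$.

**Intrinsic symmetry.** The data determine $a$ at best up to a scalar and a cyclic shift. We therefore seek a filter $v$ with $a\circledast v=ce_i$ for some $i$ and $c\ne0$. Such a filter yields both $a$ and the inputs, up to these symmetries.

### 2.2 The Nonconvex Formulation

For $\mu\in[0,1]$, let $h_\mu(z)=|z|$ if $|z|\ge\mu$, and $h_\mu(z)=z^2/(2\mu)+\mu/2$ otherwise. Let $\psi_\mu=h_\mu'$, with $\psi_0=\operatorname{sign}$ and $\operatorname{sign}0=0$. Write $H_\mu(v)=\sum_jh_\mu(v_j)$. Following [QLZ19], consider

$$\min_{q\in\mathbb S^{n-1}}\ \frac1{np}\sum_{l=1}^pH_\mu(C_{y_l}Pq),\qquad P=\Big(\frac1{np}\sum_lC_{y_l}^\top C_{y_l}\Big)^{-1/2}.\tag{1}$$

Our normalization differs slightly from theirs: their smoothing parameter is $\sqrt\theta\,\mu$ and their step size is $\tau/\sqrt\theta$.

**Removing the kernel.** Put

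$$M=\frac1{np}\sum_lC_{x_l}^\top C_{x_l},\qquad W=M^{-1/2},\qquad Q=C_a(C_a^\top C_a)^{-1/2}.$$

Circulant matrices commute, so $C_aP=WQ$ exactly, and $Q$ is orthogonal. After the rotation $q\mapsto Qq$, the objective in (1) becomes

$$f(q)=\tilde f(Wq),\qquad \tilde f(u)=\frac1{np}\sum_lH_\mu(C_{x_l}u).\tag{2}$$

This does not involve $a$. The algorithms below commute with rotations, so we analyze them in these coordinates.

We write $\nabla\tilde f(u)=\frac1{np}\sum_lC_{x_l}^\top\psi_\mu(C_{x_l}u)$, which is a subgradient when $\mu=0$. Let $\mathcal P_u$ be the orthogonal projection onto $u^\perp$. The Riemannian gradient and the RGD map are

$$g(q)=\mathcal P_qW\nabla\tilde f(Wq),\qquad T(q)=\frac{q-\tau g(q)}{\|q-\tau g(q)\|}.\tag{3}$$

## 3 Main Results and Analysis

**Theorem 3.1.** For every $\theta_0\in(0,1)$ there are constants $C_0,C$ with the following property. Let $a$ be invertible, $\theta\in[1/n,\theta_0]$, $\mu\in[0,1]$ and $\beta\in(0,1)$. Set

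$$L=C_0\beta^{-1}\log(np),\qquad \nu=\max\{\mu,n^{-1/2}\},$$

and suppose that

$$p\ \ge\ L^{410}\Big(\frac{\theta n^2}{\nu}+\frac n\theta\Big).\tag{4}$$

Run RGD on (1) from a uniformly random point, with step size $\tau=L^{-200}\sqrt\theta$, for at least

$$K=L^{400}\big(n\sqrt\theta+\theta^{-1}\big)$$

iterations. Then run either Phase 2 method of Section 3.2.

With probability at least $1-\beta$, there are an index $i$ and a scalar $c_\star$ with $1/2\le|c_\star|\le2$ such that the following holds. For every $\varepsilon\in(0,1)$, all Phase 2 iterates $q$ after the first $C\theta^{-1}\log(1/\varepsilon)$ satisfy

$$\|a\circledast Pq-c_\star e_i\|\le\varepsilon .$$

**Remark 1.** We compare this with Theorem 3.1 of [QLZ19].

- *Conditions.* The theorem covers all the values of $\theta$ and $\mu$ allowed there. It adds densities above $1/3$, constant $\mu$, and $\mu=0$.
- *Sample complexity.* Uniformly in $\theta$, condition (4) asks for $\widetilde O(n^2)$ channels when $\mu\asymp1$, and never for more than $\widetilde O(n^{2.5})$. For $\mu\asymp1$ and $\theta\ge n^{-1/2}$, it asks for $\widetilde O(\theta n^2)$.
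- *Convergence.* We have $K=\widetilde O(n)$, and one iteration costs $O(pn\log n)$. Taking $\beta=1/\log n$ gives success probability $1-o(1)$.
- *Limitations.* The powers of $L$ are large and not optimized, so the improvement is asymptotic. We do not reach the polylogarithmic number of channels conjectured in [QLZ19].

### 3.1 Geometry near and away from flat vectors

Appendix F constructs an event $\mathcal E$ that depends only on the inputs and has probability at least $1-\beta/2$. All propositions below assume $\mathcal E$ and the hypotheses of Theorem 3.1.

Let $\hat q$ be the unitary discrete Fourier transform of $q$. Define

$$\|q\|_\star=\max\{\|q\|_\infty,\|\hat q\|_\infty\},\qquad \mathcal K_\rho=\{q\in\mathbb S^{n-1}:\|q\|_\star\le\rho\},$$

$$\mathcal S^{i\pm}_\xi=\{q\in\mathbb S^{n-1}:\ \pm q_i>0,\ \|q_{-i}\|_\infty\le(1-\xi)|q_i|\}.$$

We also fix the parameters

$$\rho_1=L^{-51}\sqrt\theta,\quad \rho_2=L^{-66}\sqrt\theta,\quad \omega=\frac{(1-\theta)e^{-\mu^2/2}}{\theta\sqrt{2\pi}},\quad R=\frac{1-\theta_0}{32},\quad\alpha=\frac{(1-\theta_0)\sqrt\theta}4 .$$

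On vectors that are flat in both time and frequency, RGD is a perturbed cubic iteration.

**Proposition 3.2 (Cubic model).** Put $h=\tau\omega$ and define $r$ by

$$T(q)=q+h\big(q^{\odot3}-\|q\|_4^4\,q+r(q)\big).\tag{5}$$

Then $r$ is odd. Moreover, for $\rho\le\rho_1$ and $q,q'\in\mathcal K_\rho$ with $\|q-q'\|\le1$,

$$\|r(q)-r(q')\|\le L^{-50}\rho^2\big(\|q-q'\|+\rho\big).\tag{6}$$

Once one coordinate is large, the two geometric properties used in [QLZ19] hold uniformly.

**Proposition 3.3 (Regularity and implicit regularization).** Let $q$ belong to $\mathcal R^i:=\{q\in\mathcal S^{i+}_{1/(2L)}:q_i\ge\rho_2\}$.

1. If $\|q_{-i}\|\ge R/4$, then $-g_i(q)\ge cL^{-199}\sqrt\theta$.
2. If $j\ne i$ and $|q_j|>q_i/2$, then $g_j(q)/q_j\ge g_i(q)/q_i$.

**Remark 2.** Near a random start, the entries of $q^{\odot3}$ have size about $n^{-3/2}$. Inequality (6) allows $\|r\|$ to be almost $n^{-1}$. An error of this size could overwhelm the leading coordinate if it were concentrated there. We show that this does not happen along the trajectory.

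### 3.2 From geometry to exact recovery

#### Phase 1: Approximate recovery by RGD

Let $q^{(0)}$ be uniform on the sphere and $q^{(k+1)}=T(q^{(k)})$.

**Proposition 3.4 (Leaving the flat region).** With probability at least $1-\beta/2$ over $q^{(0)}$, there are $i$ and $k\le nL^2/h$ such that $q^{(k)}\in\pm\mathcal R^i$.

**Remark 3.** The proof uses the following idea. Let $\mathcal A$ be the set of starts for which $r_j(q^{(k)})$ is large and positive. By oddness, it is large and negative on $-\mathcal A$. Nearby starts have nearby trajectories, so $\mathcal A$ and $-\mathcal A$ are far apart. Concentration on the sphere then forces $\mathcal A$ to have small measure.

**Proposition 3.5 (Reaching the target).** Let $q_\star=W^{-1}e_i/\|W^{-1}e_i\|$. If $q^{(k)}\in\mathcal R^i$, then $\|q^{(k')}-q_\star\|\le4R/5$ for all $k'\ge k+CL^{399}/\theta$.

#### Phase 2: Exact recovery by a subgradient method

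Let $\zeta$ be the objective (2) with $\mu=0$, and let $\nabla\zeta$ be its subgradient as above. Restart the iteration count at the output $\bar q$ of Phase 1. With $\tau_k=\frac{\alpha R}2(1-\alpha^2/4)^{k/2}$, use either of the following updates.

- *LP rounding* [QLZ19]: $q\leftarrow q-\tau_k\mathcal P_{\bar q}\nabla\zeta(q)$. Its target is $q^\circ=q_\star/\langle\bar q,q_\star\rangle$.
- *Riemannian subgradient descent:* apply (3) to $\zeta$ with step size $\tau_k$. Its target is $q^\circ=q_\star$.

**Proposition 3.6 (Linear convergence).** If $\|\bar q-q_\star\|\le4R/5$, then the $k$-th iterate of either method is within $R(1-\alpha^2/4)^{k/2}$ of $q^\circ$.

**Remark 4.** For $\mu=0$ and the second update, the whole algorithm is one run of Riemannian subgradient descent on the preconditioned $\ell^1$-loss. This proves the exact recovery without rounding that was observed in [QLZ19].

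**Proof of Theorem 3.1.** By oddness we may take the plus sign in Proposition 3.4. Since $nL^2/h+CL^{399}/\theta\le K$, Propositions 3.4 and 3.5 give the hypothesis of Proposition 3.6.

In the rotated coordinates, $a\circledast Pq$ is $Wq$. Lemma F.1 shows that $\|W\|\le2$ and that $Wq^\circ=c_\star e_i$ with $c_\star\in[1/2,2]$. Hence $8\alpha^{-2}\log(1/\varepsilon)$ steps of Phase 2 suffice. ∎

## 4 Discussion and Conclusion

### 4.1 Relation to the literature

**Deconvolution and dictionary learning.** The regions $\mathcal S_\xi^{i\pm}$ and the tracking of coordinate ratios come from [BJS19, GBW19]. The two-phase method, the population identity behind Lemma E.2, and the sharpness of LP rounding are from [QLZ19]. Geometrically decaying steps for sharp problems go back to Goffin [Gof77]. The cancellation of the kernel in (2) is an instance of equivariance in source separation [CL96].

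**Trajectory analysis.** Chen, Chi, Fan and Ma [CCFM19] analyzed randomly initialized gradient descent for phase retrieval by leaving out samples and randomizing signs. Our argument keeps the data fixed and varies only the start. The iteration (5) is related to the robust tensor power method [AGH+14]. Wang and Anandkumar [WA16] showed that entrywise control of the noise improves the tolerance of that method. Here such control is derived from the Euclidean condition (6).

**Independent component analysis.** The $y_l$ can be viewed as samples of an ICA model. For general ICA, Auddy and Yuan [AY23] obtain approximate recovery from about $n^2$ samples, using a specially constructed initialization. Our result concerns exact recovery by plain RGD from a uniform start. We do not claim that (4) is optimal among all algorithms.

### 4.2 Future directions

**Lower bounds.** At constant density, the population gradient at a random point has norm about $1/n$, while the sampling error is about $p^{-1/2}$. This suggests that $n^2$ is the correct order for vanilla RGD, but we have not proved it.

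**The nonsmooth loss.** The extra factor $\sqrt n$ at $\mu=0$ arises in (6), from the discontinuity of the sign function. We do not know whether it is needed.

# Appendices

Appendices A and B collect conventions and tools. Appendix C proves the geometric propositions, and Appendix D proves convergence. They use the population and concentration estimates of Appendices E and F, which depend only on A and B.

## A Notation and Conventions

The norm $\|\cdot\|$ is the Euclidean or operator norm. The vector $q_{-i}$ omits coordinate $i$, and $\odot$ denotes entrywise operations. Coordinates are indexed modulo $n$. We write $x$ for one input, $b$ for its Bernoulli mask, and $B=b/\theta$.

The constants $c,C$, and those hidden in $\lesssim$, depend only on $\theta_0$. The constant $C_0$ is chosen last. Thus $L$ exceeds any such constant, and $e^{-cL}$ is smaller than any fixed power of $1/(npL)$ that occurs below.

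Put $\eta=L^3/\sqrt p$. Condition (4) gives

$$\eta\le L^{-202}\min\Big\{\frac1{n\sqrt\theta},\ \sqrt{\frac\theta n}\Big\}.\tag{7}$$

We often use three elementary facts:

- $\omega\asymp1/\theta$.
- $\mathcal K_\rho$ is empty unless $\rho\ge n^{-1/2}$.
- $\|g\|\le1$ and $\|\nabla\zeta\|\le1$. This follows from Cauchy–Schwarz, since $|\psi_\mu|\le1$ and $WMW=I$.

## B Basic Tools

**Lemma B.1 (Antipodal sets).** If a Borel set $\mathcal A\subset\mathbb S^{n-1}$ satisfies $\operatorname{dist}(\mathcal A,-\mathcal A)\ge\sqrt{L/n}$, then its uniform measure is at most $2e^{-cL}$.

*Proof.* The function $q\mapsto\operatorname{dist}(q,-\mathcal A)-\operatorname{dist}(q,\mathcal A)$ is odd and 2-Lipschitz, and it is at least $\sqrt{L/n}$ on $\mathcal A$. A 2-Lipschitz function on the sphere deviates from its mean by $t$ with probability at most $2e^{-cnt^2}$ [Ver18, Theorem 5.1.4]. ∎

**Lemma B.2 (Initial gap).** For $0<\xi\le1/2$, a uniform point lies in $\bigcup_{i,\pm}\mathcal S_\xi^{i\pm}$ with probability at least $1-C\xi\log n$.

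*Proof.* Let $z\sim\mathcal N(0,I_n)$. The density of $(1-\xi)z_1$ at $t$ is at least $e^{-3\xi t^2}$ times that of $z_1$. The probability in question is therefore

$$n\,\mathbb P\big((1-\xi)|z_1|\ge\|z_{-1}\|_\infty\big)\ge\mathbb Ee^{-3\xi\|z\|_\infty^2}\ge1-C\xi\log n.\qquad∎$$

**Lemma B.3** ([GG01, Proposition 2.1], with symmetrization). Let $\mathcal Z$ be a class of functions that is jointly Borel in the argument and in a compact Euclidean parameter. Suppose $|Z|\le U$ and $\mathbb EZ^2\le\sigma^2\le U^2$ for all $Z\in\mathcal Z$. Suppose also that, for every probability measure $\mathbb Q$ and $\epsilon\in(0,1)$, the $L^2(\mathbb Q)$ covering number at radius $\epsilon U$ is at most $(A/\epsilon)^v$, where $A\ge5$ and $v\ge1$. Then

$$\mathbb E\sup_{Z}\Big|\frac1p\sum_lZ(x_l)-\mathbb EZ\Big|\lesssim\sigma\sqrt{\frac{v\log(AU/\sigma)}p}+\frac{Uv\log(AU/\sigma)}p .$$

## C Geometry: Main Results

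Let $\nabla F=\mathbb E\nabla\tilde f$. For $z\sim\mathcal N(0,1)$, set $\lambda_\mu=\mathbb E[z\psi_\mu(z)]\in(0,1)$. Define

$$V(u)=\nabla\tilde f(u)-\lambda_\mu Mu,\qquad N(u)=V(u)-\big(\nabla F(u)-\lambda_\mu u\big).$$

Thus $N$ is the centered version of $V$.

### C.1 Proof of Proposition 3.2

The map $r$ is odd because $\psi_\mu$ is odd. Fix $\rho\in[n^{-1/2},\rho_1]$. Call a map $E$ on $\mathcal K_\rho$ *$\delta$-small* if

$$\|E(q)-E(q')\|\lesssim\delta\,\frac{\rho^2}\theta\big(\|q-q'\|+\rho\big)\qquad\text{whenever }\|q-q'\|\le1 .$$

Any map of norm $\lesssim\delta\rho^3/\theta$ is $\delta$-small. Write $\epsilon=\rho/\sqrt\theta\le L^{-51}$, $u=Wq$ and $u'=Wq'$. By (7) and Lemma F.1,

$$\|u-q\|\le\eta\le L^{-202}\epsilon\rho .$$

Since $WMu=q$, we have $g(q)=\mathcal P_qWV(u)$. Lemmas E.1, F.1 and F.3 give $\|V(u)\|\lesssim\epsilon+\eta\sqrt n\lesssim\epsilon$. In particular, $\|g(q)\|\lesssim\epsilon$.

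With $k(u)$ as in Lemma E.1,

$$\begin{aligned}g(q)+\omega\mathcal P_qq^{\odot3}={}&(\mathcal P_qW-\mathcal P_u)V(u)+\omega(\mathcal P_qq^{\odot3}-\mathcal P_uu^{\odot3})\\&+\mathcal P_uN(u)-\mathcal P_uE_0(u)+O(e^{-cL}),\end{aligned}$$

where $E_0(u)=(k(u)-\omega\mathbf 1)\odot u^{\odot3}$.

The first two terms have norms $\lesssim\eta\epsilon$ and $\lesssim\eta\rho^2/\theta$, so both are $L^{-202}$-small. The third is $L^{-200}$-small by Lemma F.5.

For the fourth term, use $\|u^{\odot3}\|\lesssim\rho^2$, $\|u^{\odot3}\|_\infty\lesssim\rho^3$ and Lemma E.1. They give

$$\|E_0(u)\|\lesssim\frac{\epsilon\rho^2}\theta,\qquad\|E_0(u)-E_0(u')\|\lesssim\frac{\rho^2}\theta\big(\eta+\epsilon\|u-u'\|\big).$$

Since $\|\mathcal P_u-\mathcal P_{u'}\|\lesssim\|q-q'\|$, this term is $L^{-51}$-small. Hence $g+\omega\mathcal P_qq^{\odot3}$ is $L^{-51}$-small, and $g$ itself is $1$-small.

It remains to account for the normalization. Write

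$$T(q)=q-\tau g-\tau s(q)(q-\tau g),\qquad s(q)=\tau^{-1}\big(1-(1+\tau^2\|g\|^2)^{-1/2}\big).$$

We have $0\le s(q)\le\tau\|g\|^2\lesssim\tau\rho^2/\theta$ and $|s(q)-s(q')|\le\tau\|g(q)-g(q')\|$. So $s(q)(q-\tau g)$ is $\tau$-small.

Finally, $\mathcal P_qq^{\odot3}=q^{\odot3}-\|q\|_4^4q$. It follows that $\omega r$ is $L^{-51}$-small, which gives (6). ∎

### C.2 Proof of Proposition 3.3

Let $m=q_i\ge n^{-1/2}$ and $u=Wq$. By (7), $\|u-q\|\le\eta\le L^{-202}\sqrt\theta\,m$. Therefore $\|u_{-i}\|_\infty\le(1-\frac1{4L})u_i$ and $u_i^2/\theta\ge L^{-132}/2$.

Let $\phi_j$ be as in Appendix E. For $j\neq i$ with $u_j\ne0$, Lemma E.2 gives

$$u_i(\phi_j-\phi_i)\ge\Gamma:=cL^{-199}\sqrt\theta .$$

Put $\bar g=\mathcal P_u\nabla F(u)$. Lemmas F.1 and F.3 give

$$\|g(q)-\bar g\|\lesssim\eta\sqrt n\le L^{-202}\sqrt\theta .$$

Part 1 now follows from

$$-\bar g_i=\frac{u_i}{\|u\|^2}\sum_{j:\,u_j\ne0}u_j^2(\phi_j-\phi_i)\ge\Gamma\frac{\|u_{-i}\|^2}{\|u\|^2}.$$

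In part 2, $u_j$ has the sign of $q_j$, and $|u_j|\ge m/3$. Since $u_i\bar g_j-u_j\bar g_i=u_iu_j(\phi_j-\phi_i)$,

$$\operatorname{sign}(q_j)(q_ig_j-q_jg_i)\ge\frac{m\Gamma}3-2\eta-CmL^{-202}\sqrt\theta\ge0 .$$

Divide by $q_i|q_j|$. ∎

## D Convergence Analysis

### D.1 Leaving the flat region

For a start in $\mathcal S^{i\pm}_{1/L}$, put

$$m_k=\|q^{(k)}\|_\infty,\qquad\gamma_k=\|q^{(k)}_{-i}\|_\infty/m_k,\qquad t_k=hm_k^2,\qquad A=L^{15}.$$

Call step $k$ *good* if

$$m_k\le\rho_2,\qquad\|q^{(k)}\|_\star\le Am_k,\qquad\|r(q^{(k)})\|_\infty\le L^{-5}m_k^3 .$$

Note that $A\rho_2=\rho_1$ and $L^{-201}\le h\le1/\theta$. At a good step, $t_k\le L^{-132}$.

**Lemma D.1 (One trajectory).** Suppose $q^{(0)}\in\mathcal S^{i\pm}_{1/L}$ and steps $0,\dots,k-1$ are good. Then $q^{(s)}\in\mathcal S^{i\pm}_{1/(2L)}$ for all $s\le k$, we have $m_0\le\dots\le m_k$, and

$$\sum_{s<k}t_s\le L^2,\qquad\sum_{s<k}t_s\gamma_s^2\le\log(2L).$$

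*Proof.* Consider a good step at a point $q\in\mathcal S^{i+}_{1/(2L)}$, and drop the subscripts. Let

$$\Lambda=1-h\|q\|_4^4+t-L^{-5}t.$$

Since $\|q\|_4^4\le m^2(m^2+\gamma^2)$, we have $1+t/(4L)\le\Lambda\le1+t$. By (5), $T(q)_i\ge m\Lambda$. For $j\ne i$,

$$|T(q)_j|\le m\big[\gamma(1-h\|q\|_4^4+t\gamma^2)+L^{-5}t\big]\le m\big[\gamma\Lambda-t\gamma(1-\gamma^2)+2L^{-5}t\big].$$

Use $\gamma(1+\gamma)\ge2\gamma^2$ and $1-\gamma\ge1/(2L)$. The next ratio $\gamma^+$ then satisfies

$$1-\gamma^+\ge(1-\gamma)\Big(1+\frac{2t\gamma^2}{1+t}-4L^{-4}t\Big).$$

Taking logarithms,

$$\log\frac{m^+}m\ge\frac t{8L},\qquad\log\frac{1-\gamma^+}{1-\gamma}\ge t\gamma^2-8L^{-4}t .$$

Assume inductively that these inequalities hold for all steps before $k$. Since $n^{-1/2}\le m_0$ and $m_k\le1$, the first gives $\sum_{s<k}t_s\le4L\log n\le L^2$. The second then gives

$$\log\frac{1-\gamma_k}{1-\gamma_0}\ge\sum_{s<k}t_s\gamma_s^2-\log2 .$$

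This implies both $1-\gamma_k\ge1/(2L)$ and the last claim. ∎

For $\rho\in[n^{-1/2},\rho_2]$, let $\mathcal G(k,i,\rho)$ be the set of starts in $\mathcal S_{1/L}^{i+}\cup\mathcal S_{1/L}^{i-}$ for which steps $0,\dots,k-1$ are good and $\rho/2<m_k\le\rho$. This set is Borel and invariant under $q\mapsto-q$.

**Lemma D.2 (Two trajectories).** If two points of $\mathcal G(k,i,\rho)$ are within distance $\sqrt{L/n}$, then their $k$-th iterates are within distance $A\rho/2$.

*Proof.* We prove the bound for every time $s\le k$ by induction. Let $q,q'$ be the two iterates at time $s$. Put $w=q_{-i}$, $w'=q'_{-i}$ and $D_s=\|w-w'\|$. Let $\bar m\le\rho$ be the larger of $|q_i|,|q'_i|$, and let $\bar\sigma$ be the larger of $\|w\|_\infty,\|w'\|_\infty$. Then $\|q-q'\|\le D_s+2\rho$.

Outside coordinate $i$, the difference $T(q)-T(q')$ equals

$$(1-h\|q\|_4^4)(w-w')+h(w^{\odot3}-w'^{\odot3})-h\big(\|q\|_4^4-\|q'\|_4^4\big)w'+h\big(r(q)-r(q')\big)_{-i}.$$

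The mean value theorem gives

$$\|w^{\odot3}-w'^{\odot3}\|\le3\bar\sigma^2D_s,\qquad\big|\|q\|_4^4-\|q'\|_4^4\big|\le4\bar\sigma^2D_s+\bar m^4 .$$

For $s<k$, both points lie in $\mathcal K_{A\bar m}$. By induction they are within $A\rho/2\le1$ of each other. So (6) applies and gives

$$\|r(q)-r(q')\|\le L^{-20}\bar m^2D_s+3L^{-5}\bar m^2\rho .$$

Combining these bounds,

$$D_{s+1}\le\big(1+7h\bar\sigma^2+L^{-20}h\bar m^2\big)D_s+h\bar m^2(\rho+3L^{-5})\rho .$$

By Lemma D.1, the sums over time satisfy $\sum h\bar\sigma^2\le2\log(2L)$ and $\sum h\bar m^2\le2L^2$. Also $D_0\le\sqrt L\rho$. Iterating the recursion gives

$$D_{s+1}\le2(2L)^{14}(\sqrt L+1)\rho .$$

Hence $D_{s+1}+2\rho\le A\rho/2$. ∎

**Proof of Proposition 3.4.** Fix $k,i,\rho$, and put $\rho'=A\rho/2$.

For a frequency $j$, let $\mathcal A$ be the set of starts in $\mathcal G(k,i,\rho)$ with $\operatorname{Re}\hat q^{(k)}_j>\rho'/2$. On $-\mathcal A$, the same quantity is below $-\rho'/2$. Lemma D.2 therefore gives $\operatorname{dist}(\mathcal A,-\mathcal A)\ge\sqrt{L/n}$. By Lemma B.1, $\mathcal A$ has measure at most $2e^{-cL}$. The same holds for imaginary parts.

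Next, for a coordinate $j$, let $\mathcal A'$ be the set of starts in $\mathcal G(k,i,\rho)$ with

$$q^{(k)}\in\mathcal K_{\rho'}\qquad\text{and}\qquad r_j(q^{(k)})>L^{-50}\rho'^3 .$$

Suppose a point of $\mathcal A'$ were within $\sqrt{L/n}$ of a point of $-\mathcal A'$. By Lemma D.2 and (6), the two values of $r_j$ would differ by at most $2L^{-50}\rho'^3$. This contradicts oddness. So $\mathcal A'$ also has measure at most $2e^{-cL}$.

Discard these sets and their negatives, for all $i,j$, all $k\le nL^2/h$, and all $\rho\in\{\rho_2,\rho_2/2,\dots\}$ with $\rho\ge n^{-1/2}$. Their total measure is at most $(nL)^Ce^{-cL}\le\beta/4$. Discard also the starts outside $\bigcup\mathcal S_{1/L}^{i\pm}$. By Lemma B.2, they have measure at most $\beta/4$.

For a remaining start, let $k$ be the first step that is not good. Since $t_s\ge h/n$, Lemma D.1 shows that $k$ exists and that $k\le nL^2/h$.

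Suppose $m_k\le\rho_2$. Then the start lies in one of the sets $\mathcal G(k,i,\rho)$ above, and $\rho'\le Am_k$. Since it was not discarded,

$$\|q^{(k)}\|_\star\le\rho'\le Am_k,\qquad\|r(q^{(k)})\|_\infty\le L^{-50}\rho'^3\le L^{-5}m_k^3 .$$

So step $k$ is good, a contradiction. Hence $m_k>\rho_2$, and Lemma D.1 gives $q^{(k)}\in\pm\mathcal R^i$. ∎

### D.2 Proof of Proposition 3.5

Let $q\in\mathcal R^i$ and $m=q_i$, so that $\tau\le L^{-134}m$. Consider $j\ne i$.

- If $|q_j|\le m/2$, then $|T(q)_j|/T(q)_i\le(m/2+\tau)/(m-\tau)\le3/4$.
- If $|q_j|>m/2$, then neither coordinate changes sign. Proposition 3.3(2) shows that their ratio does not increase in absolute value.

Thus $T(q)\in\mathcal S^{i+}_{1/(2L)}$.

If $\|q_{-i}\|\ge R/4$, then Proposition 3.3(1) gives

$$T(q)_i\ge\frac{m+c\tau L^{-199}\sqrt\theta}{\sqrt{1+\tau^2}}\ge m+c\tau L^{-199}\sqrt\theta-\tau^2\ge m+c'L^{-399}\theta .$$

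So the iterates stay in $\mathcal R^i$ and reach $\|q_{-i}\|<R/4$ within $CL^{399}/\theta$ steps.

From then on, $\|q_{-i}\|\le R/2$. Indeed, one step moves the iterate by at most $\tau$, and $\|q_{-i}\|$ decreases whenever it is at least $R/4$. Consequently $\|q-e_i\|\le R/\sqrt2$. Since $\|q_\star-e_i\|\lesssim\eta$, the claim follows. ∎

### D.3 Proof of Proposition 3.6

**Sharpness.** Let $\tilde f_0$ denote $\tilde f$ at $\mu=0$, and let $F_0=\mathbb E\tilde f_0$. Take $w\perp e_i$ and $s\in\mathbb R$. Conditioning on the $i$-th entry of $x$ and applying Jensen's inequality twice,

$$F_0(se_i+w)-F_0(se_i)\ge(1-\theta)\,\mathbb E|\langle w,x\rangle|\ge(1-\theta)\sqrt{2\theta/\pi}\,\|w\| .$$

Integrating Lemma F.3 along segments shows that $\tilde f_0-F_0$ is $L^{-202}\sqrt\theta$-Lipschitz. Therefore

$$\tilde f_0(e_i)\le\sqrt\theta,\qquad\tilde f_0(se_i+w)\ge s\tilde f_0(e_i)+3\alpha\|w\| .$$

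Write any $q\in\mathbb R^n$ as $q=sq_\star+v$ with $v\perp q_\star$. Then $(W^{-1}v)_i=0$. Hence $|(Wv)_i|\le3\eta\|v\|$ and $\|(Wv)_{-i}\|\ge(1-4\eta)\|v\|$. It follows that

$$\zeta(q)\ge s\,\zeta(q_\star)+\alpha\|v\|,\qquad R\,\zeta(q_\star)\le2R\sqrt\theta=\alpha/4.\tag{8}$$

**Descent directions.** Let $d=q-q^\circ$. We claim that the update direction has inner product at least $\alpha\|d\|/2$ with $d$ whenever $\|d\|\le R$.

For LP rounding, $d\perp\bar q$, so $|\langle d,q_\star\rangle|\le R\|d\|$. Convexity and (8) give

$$\langle\mathcal P_{\bar q}\nabla\zeta(q),d\rangle\ge\zeta(q)-\zeta(q^\circ)\ge\Big(\alpha\sqrt{1-R^2}-\frac\alpha4\Big)\|d\|\ge\frac\alpha2\|d\| .$$

On the sphere, use $\langle\nabla\zeta(q),q\rangle=\zeta(q)$ and $\langle\nabla\zeta(q),q_\star\rangle\le\zeta(q_\star)$. Since $s^2=1-\|v\|^2$, (8) gives

$$\langle\mathcal P_q\nabla\zeta(q),d\rangle\ge s\zeta(q)-\zeta(q_\star)\ge\|v\|\big(s\alpha-\|v\|\zeta(q_\star)\big)\ge\frac\alpha2\|d\| .$$

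The last step uses $s\ge0.99$ and $0.99\|d\|\le\|v\|\le R$.

**Recursion.** Normalizing a vector of norm at least one does not increase its distance to $q_\star$. So for both methods, the distances $D_k$ to $q^\circ$ satisfy $D_0\le R$ and

$$D_{k+1}^2\le D_k^2-\alpha\tau_kD_k+\tau_k^2\qquad\text{whenever }D_k\le R .$$

Let $R_k=R(1-\alpha^2/4)^{k/2}$, so that $\tau_k=\alpha R_k/2$. The right side is convex in $D_k$, and it is at most $R_{k+1}^2$ at both $D_k=0$ and $D_k=R_k$. Induction gives $D_k\le R_k$. ∎

## E The Gradient in Population

For $z\sim\mathcal N(0,s)$, let $\Phi(s)=s^{-1}\mathbb E[z\psi_\mu(z)]$. This equals $\mu^{-1}\mathbb P(|z|\le\mu)$ for $\mu>0$, and $\sqrt{2/(\pi s)}$ for $\mu=0$. In both cases,

$$\Phi(1)=\lambda_\mu,\qquad0<\Phi(s)\le s^{-1/2},\qquad\Phi'(s)=-\frac{e^{-\mu^2/(2s)}}{\sqrt{2\pi}\,s^{3/2}} .$$

Let $S=\sum_jB_ju_j^2$, $S_{-j}=S-B_ju_j^2$ and $s_j=u_j^2/\theta$. Each row of $C_x$ has the law of $x$, and $x$ is Gaussian given $b$. Hence

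$$\nabla F(u)=\mathbb E[\Phi(S)\,B\odot u],\tag{9}$$

where the integrand is zero when $S=0$. The $j$-th entry vanishes if $u_j=0$. Otherwise it equals $u_j\phi_j$, where $\phi_j=\mathbb E\Phi(S_{-j}+s_j)$.

**Lemma E.1 (Expansion at flat vectors).** Let $\rho\le\rho_1$ and $\epsilon=\rho/\sqrt\theta$. For $u,u'$ within distance $\eta$ of $\mathcal K_\rho$,

$$\nabla F(u)=\lambda(u)u-k(u)\odot u^{\odot3}+O(e^{-cL}),$$

where $|\lambda(u)-\lambda_\mu|\lesssim\epsilon$, $|k_j(u)-\omega|\lesssim\epsilon/\theta$, and

$$|k_j(u)-k_j(u')|\lesssim\frac1\theta\Big(\eta+\epsilon\|u-u'\|+\frac\rho\theta|u_j-u'_j|\Big).$$

*Proof.* The variable $S$ has mean $1+O(\eta)$. Its variance and its summands are $O(\epsilon^2)$. Bernstein's inequality gives $\mathbb P(S<1/2)\le e^{-L}$.

Choose $\tilde\Phi$ equal to $\Phi$ on $[1/2,\infty)$, with $\tilde\Phi,\tilde\Phi',\tilde\Phi''$ bounded by $C$ on $[0,\infty)$. Since $\|B\odot u\|=\sqrt{S/\theta}$, replacing $\Phi$ by $\tilde\Phi$ changes (9) by $O(\theta^{-1/2}e^{-L})$. Conditioning on $b_j$ now gives the expansion, with

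$$\lambda(u)=\mathbb E\tilde\Phi(S),\qquad k_j(u)=-\frac{1-\theta}\theta\int_0^1\mathbb E\tilde\Phi'(S_{-j}+ts_j)\,dt .$$

We have $\omega=-(1-\theta)\Phi'(1)/\theta$. Both $\mathbb E|S-1|$ and $\mathbb E|S_{-j}+ts_j-1|$ are $O(\epsilon)$. This gives the first two bounds.

For the third, the mean and variance of $S(u)-S(u')$ give

$$\mathbb E|S(u)-S(u')|\lesssim\eta+\epsilon\|u-u'\|.$$

Replacing $S$ by $S_{-j}+ts_j$ adds at most $2|u_j^2-u_j'^2|/\theta$ to this bound. ∎

**Lemma E.2 (Larger coordinates grow faster).** Suppose $1/2\le\|u\|^2\le2$, $u_i=\|u\|_\infty$, $j\ne i$ and $u_j\ne0$. Then

$$u_i(\phi_j-\phi_i)\ge c\sqrt\theta\Big(1-\frac{s_j}{s_i}\Big)\Big(\frac{s_i}{1+s_i}\Big)^{3/2}.$$

*Proof.* Let $S'$ be the sum $S$ without its $i$-th and $j$-th terms. Conditioning on $b_i$ and $b_j$ gives

$$\phi_j-\phi_i=(1-\theta)\,\mathbb E\int_{s_j}^{s_i}|\Phi'(s+S')|\,ds .$$

Keep only the upper half of the interval, where $s\ge s_i/2$. There are two cases.

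- If $s_i\ge1/200$, then $S'\le4$ with probability at least $1/2$, by Markov's inequality.
- If $s_i<1/200$, then $\mathbb ES'\in[0.49,2]$ and $\operatorname{Var}S'\le0.01$. So $S'\in[1/4,4]$ with probability at least $1/2$, by Chebyshev's inequality.

On either event, $1/400\le s+S'\le s_i+4$, and so $|\Phi'(s+S')|\ge c(1+s_i)^{-3/2}$. Multiply by $u_i=\sqrt{\theta s_i}$. ∎

## F Preconditioning and Gradient Concentration

We take $\mathcal E$ to be the intersection of the events in Lemmas F.1, F.3 and F.5. Its probability is at least $1-C/L\ge1-\beta/2$.

### F.1 Preconditioning and a uniform bound

Let $\Omega=\{x:\|C_x\|\le L\sqrt n\}=\{x:\|\hat x\|_\infty\le L\}$. Since $\theta n\ge1$, Chernoff's bound gives $\sum_jb_j\le L\theta n$ with probability at least $1-e^{-L}$. Given such a mask, the real and imaginary parts of each $\hat x_j$ are Gaussian with variance at most $L$. Hence $\mathbb P(x\notin\Omega)\le e^{-cL}$.

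All variables that we truncate below have second moments at most $n^C$. By Cauchy–Schwarz, restricting them to an event of probability $1-e^{-cL}$ changes their means by at most $e^{-c'L}$.

**Lemma F.1.** With probability at least $1-e^{-cL}$, all $x_l$ lie in $\Omega$, and both $\|M-I\|$ and $\|W-I\|$ are at most $\eta$.

*Proof.* The eigenvalues of $M$ are $p^{-1}\sum_l|(\hat x_l)_j|^2$, and each has mean one. Truncate the summands to $\Omega$, where they are at most $L^2$. Apply Hoeffding's inequality at deviation $L^{5/2}/\sqrt p$, and take a union bound over $j$. ∎

For $\|u\|\le2$, $\|v\|\le1$ and a fixed $\lambda\in[0,1]$, let

$$Z_{u,v}(x)=\mathbf 1_\Omega(x)\,n^{-1}\big\langle C_xv,\ \psi_\mu(C_xu)-\lambda C_xu\big\rangle .$$

**Lemma F.2.** Let $\mathcal Z$ be a compactly parametrized class of such functions, or of differences of two of them. Suppose $|Z|\le U$ and $\mathbb EZ^2\le\sigma^2$ on $\mathcal Z$, with $\sigma,U\in[e^{-L},e^L]$. Then

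$$\mathbb E\sup_{Z}\Big|\frac1p\sum_lZ(x_l)-\mathbb EZ\Big|\lesssim\sigma\sqrt{\frac{nL}p}+\frac{UnL}p .$$

*Proof.* The functions $\psi_\mu(\langle u,\cdot\rangle)$ are monotone transforms of an $n$-dimensional linear space. They form a VC-subgraph class, with $L^2$ covering numbers at most $(C/\epsilon)^{Cn}$ under every probability measure [VW96, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18].

Given $\mathbb Q$, apply this to the law of a uniformly chosen row of $C_x$, with $x\sim\mathbb Q$. We also have

$$|Z_{u,v}-Z_{u',v'}|\lesssim L^2\big(\|u-u'\|+\|v-v'\|\big)+\frac L{\sqrt n}\|\psi_\mu(C_xu)-\psi_\mu(C_xu')\| .$$

So $\mathcal Z$ has $L^2(\mathbb Q)$ covering numbers at most $(CL^2/\epsilon)^{Cn}$ for $\epsilon<1$. Apply Lemma B.3 with $v=Cn$ and $A=e^{2L}$, replacing $\sigma$ by $\min\{\sigma,U\}$. ∎

**Lemma F.3.** With probability at least $1-C/L$,

$$\sup_{\|u\|\le2}\|\nabla\tilde f(u)-\nabla F(u)\|\le\eta\sqrt n,$$

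both for the given $\mu$ and for $\mu=0$. For $\mu=0$, the bound extends to all $u$ by scale invariance.

*Proof.* Lemma F.2 with $\lambda=0$ and $\sigma=U=L$ bounds the expected truncated supremum by $CL^{3/2}\sqrt{n/p}$. Apply Markov's inequality and remove the truncation. ∎

### F.2 Decorrelating the shifts of one channel

Call $\chi:\mathbb R\to\mathbb R$ *admissible* if $|\chi(z)|\le2n(1+z^2)$ for all $z$, and $\mathbb E\chi(z)=\mathbb E[z\chi(z)]=0$ for $z\sim\mathcal N(0,1)$. Put

$$[\chi]^2=\int\chi(z)^2e^{-z^2/4}\,dz .$$

**Lemma F.4.** Let $q\in\mathcal K_\rho$ with $\rho\le3\rho_1$, and let $\chi$ be admissible. Let $m\in\{0,1,2\}$, and let $v_1,\dots,v_m$ be vectors orthogonal to $q$ with norm at most one. Then

$$Y=\frac1n\sum_t\chi\big((x\circledast q)_t\big)\prod_{e=1}^m(x\circledast v_e)_t$$

satisfies $\mathbb EY^2\lesssim L[\chi]^2\rho^2/\theta+e^{-cL}$.

*Proof.* By polarization and scaling, we may assume that all $v_e$ equal one unit vector $v\perp q$. Put $z_t=(x\circledast q)_t$ and $w_t=(x\circledast v)_t$. Given $b$, these variables are jointly Gaussian. Define

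$$\Sigma_{ts}=\operatorname{Cov}(z_t,z_s\mid b)=\sum_jB_jq_{t-j}q_{s-j},\qquad K_{ts}=\operatorname{Cov}(w_t,z_s\mid b)=\sum_jB_jv_{t-j}q_{s-j},$$

$$d_t=1+\operatorname{Var}(w_t\mid b)=1+\sum_jB_jv_{t-j}^2 .$$

The means of $\Sigma$ and $K$ are $\bar\Sigma=C_qC_q^\top$ and $\bar K=C_vC_q^\top$. Since $\|C_q\|\le\sqrt n\rho$ and circulant matrices commute,

$$\bar\Sigma_{tt}=1,\qquad\bar K_{tt}=0,\qquad\sum_t\bar\Sigma_{ts}^2\le n\rho^2,\qquad\sum_t\bar K_{ts}^2\le n\rho^2.\tag{10}$$

Using $B_j\le1/\theta$ and $\theta n\ge1$, we also have

$$\mathbb Ed_t^2\le\frac4\theta,\qquad\mathbb E\Big(\frac1n\sum_td_t\Big)^2\le5.\tag{11}$$

Each $\Sigma_{ts}$ has variance and summands bounded by $\rho^2/\theta$. By Bernstein's inequality, with probability at least $1-e^{-cL}$,

$$\max_{t,s}|\Sigma_{ts}-\bar\Sigma_{ts}|\le\Delta:=\rho\sqrt{L/\theta}\le1/20 .$$

Other masks contribute at most $e^{-c'L}$ to $\mathbb EY^2$. Fix a mask satisfying this bound, and set

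$$I_{ts}=\mathbb E\big[w_t^mw_s^m\chi(z_t)\chi(z_s)\mid b\big].$$

We must bound the expectation of $n^{-2}\sum_{t,s}|I_{ts}|$ over such masks.

**Pairs with $|\bar\Sigma_{ts}|>1/20$.** By (10), these form a fraction at most $400\rho^2$ of all pairs. Gaussian regression gives $\mathbb E[w_t^{2m}\mid z_t,b]\lesssim d_t^2(1+z_t^4)$. By Cauchy–Schwarz,

$$|I_{ts}|\lesssim[\chi]^2(d_t^2+d_s^2).$$

By (11), these pairs contribute $O([\chi]^2\rho^2/\theta)$.

**The remaining pairs.** The covariance matrix $G$ of $\mathbf z=(z_t,z_s)$ satisfies

$$\|G-I\|\le|\bar\Sigma_{ts}|+2\Delta\le3/20 .$$

In this range, the Gaussian density and its first two derivatives in $G$ are $O(e^{-\|\mathbf z\|^2/4})$, even after multiplication by $1+\|\mathbf z\|^4$. Also $\int|\chi|e^{-z^2/4}dz\lesssim[\chi]$.

Consider $J(G)=\mathbb E[\chi(z_t)\chi(z_s)\mid b]$ as a function of $G$. At $G=I$, its value and its derivatives in the diagonal entries contain the factor $\mathbb E\chi(z)=0$. Its derivative in the off-diagonal entry is $(\mathbb E[z\chi(z)])^2=0$. Taylor's theorem therefore gives

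$$|J(G)|\lesssim[\chi]^2(\bar\Sigma_{ts}^2+\Delta^2).$$

Write $w_t=\ell_t+\tilde w_t$ and $w_s=\ell_s+\tilde w_s$, where $\ell_t,\ell_s$ are linear in $\mathbf z$ and $(\tilde w_t,\tilde w_s)$ is independent of $\mathbf z$. Let $c_{tt},c_{ts},c_{ss}$ be the covariances of $(\tilde w_t,\tilde w_s)$. Then

$$c_{tt}\le d_t,\qquad\ell_t^2\lesssim\min\{d_t,\ K_{tt}^2+K_{ts}^2\}\,\|\mathbf z\|^2,$$

and the same bounds hold with $t$ and $s$ exchanged.

The conditional mean of $w_t^mw_s^m$ given $\mathbf z$ is $1$ for $m=0$, and $c_{ts}+\ell_t\ell_s$ for $m=1$. For $m=2$ it is

$$(c_{tt}+\ell_t^2)(c_{ss}+\ell_s^2)+4c_{ts}\ell_t\ell_s+2c_{ts}^2 .$$

In each case the constant term is $O(d_td_s)$, and it multiplies $J(G)$. Every other term contains at least two factors $\ell$. Using $|c_{ts}\ell_t\ell_s|\le d_s\ell_t^2+d_t\ell_s^2$, we obtain

$$|I_{ts}|\lesssim[\chi]^2\Big(d_td_s(\bar\Sigma_{ts}^2+\Delta^2)+d_s(K_{tt}^2+K_{ts}^2)+d_t(K_{ss}^2+K_{st}^2)\Big).\tag{12}$$

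**Averaging.** We average the right side of (12) over all pairs and all masks. By (10) and (11), the first term in the parentheses has average at most $4\rho^2/\theta+5\Delta^2$.

For the second term, let $s'\in\{s,t\}$ and fix $j$. The conditional mean and variance of $K_{ts'}$ give

$$\mathbb E[B_jK_{ts'}^2]=\mathbb E[K_{ts'}^2\mid b_j=1]\le2\bar K_{ts'}^2+\frac{2v_{t-j}^2\rho^2}{\theta^2}+\frac{\rho^2}\theta .$$

The same bound holds for $\mathbb EK_{ts'}^2$. For fixed $s$ and $j$, its average over $t$ is at most

$$2\rho^2+\frac{2\rho^2}{n\theta^2}+\frac{\rho^2}\theta\le\frac{5\rho^2}\theta .$$

Now $d_s-1$ is a convex combination of the $B_j$, with weights that do not depend on $t$. So the second term has average $O(\rho^2/\theta)$. The third term is symmetric. ∎

### F.3 Increments of the gradient error

**Lemma F.5.** With probability at least $1-C/L$, the following holds. For all $\rho\le\rho_1$, all $q,q'\in\mathcal K_\rho$ with $\|q-q'\|\le1$, and all $u,u'$ with $\|u-q\|\le\eta$ and $\|u'-q'\|\le\eta$,

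$$\|\mathcal P_uN(u)-\mathcal P_{u'}N(u')\|\le L^{-200}\frac{\rho^2}\theta\big(\|q-q'\|+\rho\big).$$

*Proof.* Fix $\rho\in[n^{-1/2},\rho_1]$ and $D\in[\rho,1]$, and restrict to $\|q-q'\|\le D$. With $\lambda=\lambda_\mu$ and $\|v\|\le1$, consider the class

$$Z=Z_{u,\mathcal P_uv}-Z_{u',\mathcal P_{u'}v}.$$

**Uniform bound.** The function $\psi_\mu$ is bounded by one and is $\mu^{-1}$-Lipschitz when $\mu>0$. Since $D\ge n^{-1/2}$,

$$|Z|\lesssim L^2D+\min\{L,\ L^2D/\mu\}\lesssim L^2D/\nu .$$

**Reduction to unit vectors.** For $s\in[1/2,2]$ we have $|\psi_\mu(sz)-\psi_\mu(z)|\le2|s-1|$. Normalizing $u$ and $u'$ therefore changes $Z$ by $O(L^2\eta)$. By (7), this is $O(\rho D/\sqrt\theta)$.

The normalized points lie in $\mathcal K_{2\rho}$ and are within $D+4\eta$ of each other. The shorter great-circle arc between them has length $O(D)$. Its points are convex combinations of the endpoints divided by a norm of at least $0.8$, so the arc lies in $\mathcal K_{3\rho}$.

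**Second moment.** Put $\Psi_\mu(z)=\psi_\mu(z)-\lambda_\mu z$, and split $\Psi_\mu=\Psi_\nu+(\Psi_\mu-\Psi_\nu)$.

Let $w$ move along the arc at unit speed, and write $z=C_xw$. Almost everywhere, the derivative of $n^{-1}\langle C_x\mathcal P_wv,\Psi_\nu(z)\rangle$ is

$$\frac1n\big\langle C_x\mathcal P_wv\odot C_x\dot w,\ \Psi_\nu'(z)\big\rangle-\frac{\langle v,\dot w\rangle}n\big\langle z,\Psi_\nu(z)\big\rangle-\frac{\langle v,w\rangle}n\big\langle C_x\dot w,\Psi_\nu(z)\big\rangle .$$

Both $\mathcal P_wv$ and $\dot w$ are orthogonal to $w$. The functions $\Psi_\nu'$, $z\Psi_\nu(z)$ and $\Psi_\nu$ are admissible, by parity, the definition of $\lambda_\nu$, and Gaussian integration by parts. Each satisfies $[\chi]^2\lesssim1/\nu$.

Apply Lemma F.4 to the three terms, with $m=2,0,1$ respectively, and integrate along the arc using Minkowski's inequality. The part of $Z$ coming from $\Psi_\nu$ has $L^2$ norm $\lesssim\rho D\sqrt{L/(\theta\nu)}$.

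The other part is present only if $\mu<\nu=n^{-1/2}\le D$. Then $\Psi_\mu-\Psi_\nu$ is admissible. Since $|\psi_\mu-\psi_\nu|\le\mathbf 1_{[-\nu,\nu]}$, we have $[\Psi_\mu-\Psi_\nu]^2\lesssim\nu\le D^2/\nu$. Lemma F.4 with $m=1$, applied at each endpoint, gives the same bound. Altogether,

$$(\mathbb EZ^2)^{1/2}\lesssim\rho D\sqrt{L/(\theta\nu)} .$$

**Conclusion.** By Lemma F.2, the bound $\rho^2\ge1/n$, and (4), the expected supremum of the deviation is at most

$$C\,\frac{\rho^2D}\theta\left(L\sqrt{\frac{\theta n^2}{\nu p}}+L^3\frac{\theta n^2}{\nu p}\right)\lesssim L^{-204}\frac{\rho^2D}\theta .$$

By Markov's inequality, the supremum exceeds $L^{-201}\rho^2D/\theta$ with probability at most $CL^{-3}$.

Take a union bound over $\rho\in\{\rho_1,\rho_1/2,\dots\}$ and $D\in\{1,1/2,\dots\}$ with $n^{-1/2}\le\rho\le D$. There are at most $L^2$ such pairs. Rounding general values of $\rho$ and $\max\{\|q-q'\|,\rho\}$ up to this grid costs a constant factor. Removing the truncation to $\Omega$ and taking the supremum over $v$ completes the proof. ∎
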